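# Off-Center Weighted Ambiguity Sets for Robust MDPs and the Limits of Optimizing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust MDPs turn credible regions for transition probabilities into guarantees on the return. Russel, Behzadian, and Petrik improve these guarantees by fitting the weights of a mean-centered norm ball to the value function. We determine how far this approach can go, and find that the answer is governed by the center. For Dirichlet posteriors with parameters at least one and every $1\le r<\infty$, we compute the best guarantee of a weighted $L_r$ ball in one Bellman update, up to an explicit error, as a function of how far the center may move. On an example with $S$ states, in the large-sample limit, every mean-centered weighted ball loses $\Omega(\sqrt S)$ times more than the ideal value-at-risk bound. For $L_1$, moving each coordinate of the center by $\sqrt{\log S}$ standard deviations closes this gap, and this threshold is sharp. For $1<r<\infty$ the required displacement has order $\sqrt S$, and for $L_\infty$ no displacement suffices. Keeping the center at the mean also has a computational cost. For sampled posteriors, the best mean-centered $L_1$ guarantee is computable in polynomial time if no sample exceeds twice the mean in any coordinate. With any constant larger than two, it is NP-hard to approximate within any factor.

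## 1 Introduction

The transition probabilities of a Markov decision process (MDP) usually have to be estimated from data. Robust MDPs (RMDPs) protect against estimation errors by planning for the worst model in an *ambiguity set* [9, 10]. When this set is a credible region, the robust return is a high-confidence lower bound on the true return. Weighted $L_1$ balls are a popular choice because they admit fast algorithms [11].

The difficulty is that such bounds are often very conservative. Russel, Behzadian, and Petrik [1] address it by centering a weighted $L_1$ or $L_\infty$ ball at the mean and choosing its weights from an estimate of the value function. Their weights optimize a surrogate objective. The follow-up paper [2] notes that no tractable method is known for optimizing the weights under the actual coverage constraint.

No credible region can guarantee more than the posterior value at risk (VaR). Petrik and Russel [3] pursue this bound by repositioning $L_1$ balls, but they give up coverage to do so. Lobo et al. [4] attain it with a VaR Bellman operator. Like Gupta [5], they show that credible regions are asymptotically too wide by a factor of order $\sqrt S$ in some directions. A half-space, as in the cost-aware sets of Schuurmans and Patrinos [6], attains the VaR and keeps coverage, but it constrains only one direction. Centers and other parameters of uncertainty sets have also been learned from data [7, 8]. These works do not determine which credible *norm balls* can approach the VaR.

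Our main contribution is an answer to this question, with matching upper and lower bounds (Theorems 3.1 and 3.3). Table 1 gives the outcome for a simple instance. The best way to move the center is *optimistic*: toward the states of high value.

| Norm | Best loss divided by ideal loss | Displacement needed for a bounded ratio |
|---|---|---|
| $L_1$ | $1+\sqrt S\,f_1(t)/\zeta_\delta$ | $t=(1+o(1))\sqrt{\log S}$ |
| $L_r$, $1<r<\infty$ | $1+\sqrt S\,f_r(t)/\zeta_\delta$ | $t=\Theta(\sqrt S)$ |
| $L_\infty$ | $\sqrt{2S\log S}/\zeta_\delta$ | none suffices |

*Table 1: The instance of Section 6 with optimal weights, when each coordinate of the center may move $t$ standard deviations. Here $f_r(t)=(\mathbb E|t+\xi|^r)^{1/r}-t$ for a standard normal $\xi$, and $\zeta_\delta$ is the upper $\delta$-quantile of $\xi$. The ratios hold up to a factor $1+o(1)$, for fixed $r$ and $\delta<1/2$, as first the sample size and then $S$ tend to infinity.*

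We also give an explicit off-center $L_1$ construction that works for every posterior and tolerates errors in the value function (Theorem 4.1). Finally, we address the tractability question of [2] for a sampled posterior at one state-action pair, where it has a sharp threshold (Theorem 5.1).

## 2 Framework

Consider an MDP with $S\ge2$ states, $A$ actions, rewards $R_{s,a}$, and discount factor $\gamma<1$. Closed ambiguity sets $\mathcal P_{s,a}$ in the probability simplex $\Delta^S$ define the robust value function by
$$\hat v(s)=\max_a\Big\{R_{s,a}+\gamma\min_{p\in\mathcal P_{s,a}}p^\top\hat v\Big\}.$$

We mostly work with one state-action pair and drop its subscript. Let $X\in\Delta^S$ be the transition vector under the posterior, with mean $\bar p$. A set $\mathcal P$ is *$\delta$-credible* if $\mathbb P[X\in\mathcal P]\ge1-\delta$. We assume $0<\delta<1/2$. By the union bound, such sets give a return guarantee with confidence $1-SA\delta$.

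Let $z\in\mathbb R^S$ be a nonconstant value function, with span $\|z\|_{\rm sp}=\max z-\min z$. The *guarantee* of $\mathcal P$ is $q(\mathcal P,z)=\min_{p\in\mathcal P}p^\top z$, and its *loss* is $\bar p^\top z-q(\mathcal P,z)$. Define
$$Q_\delta[Y]=\max\{y:\mathbb P[Y\ge y]\ge1-\delta\},\qquad V_\delta(z)=Q_\delta[X^\top z].$$
Every $\delta$-credible set satisfies $q(\mathcal P,z)\le V_\delta(z)$. We call $\bar p^\top z-V_\delta(z)$ the *ideal loss*.

A *weighted $L_r$ set* with center $c\in\mathbb R^S$, weights $w\ge0$, and radius $\psi$ is
$$\{p\in\Delta^S:\|p-c\|_{r,w}\le\psi\},\qquad \|x\|_{r,w}=\|(w_ix_i)_i\|_r .$$
A subset of $\mathbb R^S$ is *sign-symmetric about $c$* if it is invariant under each reflection $p_i\mapsto2c_i-p_i$. All weighted norm balls centered at $c$ have this property.

**Research Objective.** Let $G_r(c)$ be the supremum of the guarantees of $\delta$-credible weighted $L_r$ sets centered at $c$. For a displacement budget $\mathbf t\in\mathbb R_+^S$, we want to determine
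$$\bar G_r(\mathbf t)=\sup\{G_r(c):|c_i-\bar p_i|\le t_i\text{ for all }i\}.$$
The case $\mathbf t=0$ covers every possible choice of weights in the Bayesian method of [1].

## 3 Best Guarantees of Weighted Ambiguity Sets

In this section, we first derive an exact expression for $G_r(c)$ and then evaluate it for Dirichlet posteriors. As in [1], we start from duality, but we keep the non-negativity constraints.

Fix $1\le r<\infty$. For $\rho>0$, let
$$H_\rho(u)=\frac{|u|^r}{r\rho^{r-1}}+\Big(1-\frac1r\Big)\rho-u .$$
Young's inequality gives $H_\rho\ge0$. For $r=1$, the function is $|u|-u$.

A *penalty* for the center $c$ is a function of the form
$$J(p)=\sum_i|z_i-\lambda|\Big[(1-\theta_i)p_i+\theta_iH_{\rho_i}\big(\chi_i(c_i-p_i)\big)\Big].\tag{1}$$
Here $\lambda\in[\min z,\max z]$, $\rho_i>0$, and $\theta_i\in[0,1]$. When $z_i>\lambda$ we set $\chi_i=1$. Otherwise we set $\chi_i=-1$ and require $\theta_i=1$.

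**Theorem 3.1.** *For every posterior, every center $c$, and $1\le r<\infty$,*
$$G_r(c)=\sup_J\,Q_\delta\big[X^\top z-J(X)\big].$$
*The weights $w_i=(\theta_i|z_i-\lambda|/\rho_i^{r-1})^{1/r}$, with a suitable radius, guarantee at least the value given by $J$. Moreover, no $\delta$-credible set $K\cap\Delta^S$ with $K$ closed, convex, and sign-symmetric about $c$ has a guarantee above $G_1(c)$.*

*Proof.* Expanding (1) with the stated weights gives, on $\Delta^S$,
$$p^\top z-J(p)=\text{const}-\|p-c\|_{r,w}^r/r .$$
Let $y=Q_\delta[X^\top z-J(X)]$. Then $\{p\in\Delta^S:p^\top z-J(p)\ge y\}$ is a $\delta$-credible weighted $L_r$ set. Its guarantee is at least $y$ because $J\ge0$.

For the converse, let $K$ be a weighted $L_r$ ball or, when $r=1$, any set as in the last claim. Suppose that $K\cap\Delta^S$ is $\delta$-credible.

We first enlarge $K\cap\Delta^S$ slightly. For a ball, replace $w$ by $w+\epsilon\mathbf 1$ and $\psi$ by $\psi+\epsilon D$, where $D>\max_{p\in\Delta^S}\|p-c\|_r$. For a general $K$, intersect it with a cube centered at $c$ that contains $\Delta^S$, and add $[-\epsilon,\epsilon]^S$. Credibility is preserved, and by compactness the guarantee converges to the original one as $\epsilon\to0$. We may thus assume that $K$ is compact, that its interior meets $\Delta^S$, and that any weights are positive.

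Let $g$ be the guarantee. Lagrange duality gives $\lambda_0\in\mathbb R$ and $\mu\ge0$ such that $d=z-\lambda_0\mathbf 1-\mu$ satisfies $g=\lambda_0+\min_{x\in K}d^\top x$. Hence
$$p^\top z-g\ \ge\ \mu^\top p+d^\top(p-x)\qquad\text{for all }p\in\Delta^S,\ x\in K.\tag{2}$$

Fix $p\in K\cap\Delta^S$. Let $\chi'_i\in\{\pm1\}$ satisfy $d_i=\chi_i'|d_i|$, and put $u_i=\chi'_i(c_i-p_i)$. We claim that
$$p^\top z-g\ \ge\ \mu^\top p+\sum_{i:\,d_i\ne0}|d_i|H_{\rho_i}(u_i),\tag{3}$$
where $\rho$ does not depend on $p$.

For $r=1$, the point $x_i=c_i-\chi'_i|u_i|$ lies in $K$ by sign symmetry. It gives $d^\top(p-x)=\sum_i|d_i|(|u_i|-u_i)$, which proves (3).

For $r>1$, we may assume $d\neq0$. Define $\rho_i$ by $|d_i|=\omega w_i^r\rho_i^{r-1}$, choosing $\omega>0$ so that $\sum_iw_i^r\rho_i^r=\psi^r$. The point $x_i=c_i-\chi_i'\rho_i$ lies in $K$. Since $p\in K$,
$$\sum_{d_i\ne0}\frac{|d_i||u_i|^r}{\rho_i^{r-1}}\le\omega\psi^r=\sum_i|d_i|\rho_i .$$
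Therefore the sum in (3) is at most $\sum_i|d_i|(\rho_i-u_i)=d^\top(p-x)$, and (2) gives (3).

Now let $\lambda$ be the point of $[\min z,\max z]$ nearest to $\lambda_0$, and put $b_i=|z_i-\lambda|$. If $z_i<\lambda$, then $d_i\le-b_i$. If $z_i>\lambda$, then $\mu_i+d_i\ge b_i$. In the latter case, $\theta_i=\min\{1,(d_i)_+/b_i\}$ satisfies $(d_i)_+\ge\theta_ib_i$ and $\mu_i\ge(1-\theta_i)b_i$.

Set $\rho_i=1$ wherever $d_i=0$. The right side of (3) is then at least $J(p)$, for a penalty $J$ that does not depend on $p$. Credibility gives $Q_\delta[X^\top z-J(X)]\ge g$. ∎

The $L_1$ weights of [1] correspond to $\theta=\mathbf 1$ and a value of $\lambda$ fixed in advance.

### 3.1 Dirichlet Posteriors

Let $X\sim\mathrm{Dirichlet}(\alpha)$ with all $\alpha_i\ge1$, as happens under a uniform prior. Put $n=\sum_i\alpha_i$. The standard deviation of $X_i$ is
$$\sigma_i=\sqrt{\bar p_i(1-\bar p_i)/(n+1)}\ \le\ \bar p_i .$$
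For a random variable $Y$, write $\|Y\|_{(r)}=(\mathbb E|Y|^r)^{1/r}$. The constant $C$, and those implicit in $\asymp$, depend only on $r$.

Each $X_i$ has a log-concave density. We use three standard facts.

- **(F1)** If $Z$ has a log-concave density and $\mathbb P[|Z|\le m]=2/3$, then $\mathbb P[|Z|>um]\le2^{-u/2}$ for $u\ge1$ [12]. Consequently $\|Z\|_{(r)}\asymp m\asymp\|Z\|_{(2)}$.
- **(F2)** The distribution and survival functions of such a $Z$ are log-concave, and $\mathbb E[Z-x\mid Z>x]$ is nonincreasing in $x$ [13]. Its density is at most the reciprocal of its standard deviation [14].
- **(F3)** Dirichlet vectors are negatively associated [15]. In particular, two nondecreasing (or two nonincreasing) functions of distinct coordinates have nonpositive covariance. Also $\mathbb P[X_i\ge l_i\ \forall i\in I]\le\prod_{i\in I}\mathbb P[X_i\ge l_i]$, and likewise for the events $X_i\le u_i$.

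Minimizing over $\rho$ gives
$$\min_{\rho>0}\mathbb E H_\rho(U)=\|U\|_{(r)}-\mathbb EU,\qquad\text{attained at }\rho=\|U\|_{(r)}.\tag{4}$$
This leads us to define the cost of coordinate $i$ at displacement $t$ as
$$e_i^{\pm}(t)=\|t\mp(X_i-\bar p_i)\|_{(r)}-t .$$
These functions are nonnegative, and they are nonincreasing on $\mathbb R$ by the triangle inequality. By (F1), they are at most $C\sigma_i$ for $t\ge0$. The total cost is
$$\mathcal E_r(\mathbf t)=\min_{\lambda\in[\min z,\max z]}\sum_i\Big[(z_i-\lambda)_+\min\{\bar p_i,e_i^+(t_i)\}+(\lambda-z_i)_+\,e_i^-(t_i)\Big].$$

To show that penalties concentrate, we need a variance bound that is uniform over centers and weights.

**Lemma 3.2.** *(a) Let $Y=H_\rho(\pm(c_i-X_i))$ for any $c_i\in\mathbb R$ and $\rho>0$. Then $Y$ is the sum of a nondecreasing and a nonincreasing function of $X_i$, each with variance at most $C(\sigma_i+\mathbb EY)\,\mathbb EY$.*

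*(b) If $r>1$ and $t\ge0$, then $e_i^\pm(t)\asymp\sigma_i^2/(\sigma_i+t)$.*

*Proof.* Suppose that $r=1$. Then $Y=2(Z-x_0)_+$ for $Z=\pm X_i$ and some $x_0$, so $Y$ is monotone. Let $F$ be the distribution function of $Z$, and let $T(x)=\mathbb E(Z-x)_+$. We have $\mathbb E(Z-x_0)_+^2=2\int_{x_0}^\infty T$ and $T(x_0)^2=2\int_{x_0}^\infty T(1-F)$. Thus
$$\operatorname{Var}(Z-x_0)_+=2\int_{x_0}^\infty TF .$$

We show that $TF\le2\sigma_i(1-F)$. Let $Z'$ be an independent copy of $Z$. Below the median,
$$TF\le\mathbb E(Z-Z')_+\le\sigma_i\le2\sigma_i(1-F).$$
Above the median, (F2) bounds $T/(1-F)$ by its value at the median, which is at most $2\sigma_i$. Integrating gives $\operatorname{Var}Y\le8\sigma_i\mathbb EY$.

Suppose that $r>1$. The function $H_1$ vanishes only at $1$, has second derivative $r-1$ there, and grows like $|u|^r/r$. Since $H_\rho(u)=\rho H_1(u/\rho)$,
$$H_\rho(u)\asymp\rho\,\varphi(|u/\rho-1|),\qquad\varphi(x)=x^2(1+x)^{r-2}.$$
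The function $\varphi$ is increasing and satisfies $\varphi(ux)\le u^{\max\{r,2\}}\varphi(x)$ for $u\ge1$. Applying (F1) to $Z=\pm(c_i-X_i)/\rho-1$ gives
$$\mathbb EY\asymp\rho\varphi(m),\qquad\mathbb EY^2\le C\rho^2\varphi(m)^2.\tag{5}$$
Split $H_\rho$ at its zero into two monotone parts. Each lies between $0$ and $H_\rho$, so (5) proves (a).

For (b), let $U=t\mp(X_i-\bar p_i)$ and $\rho=\|U\|_{(r)}\asymp\sigma_i+t$. The variable $U-\rho$ has standard deviation $\sigma_i$ and mean $-e_i^\pm(t)\in[-C\sigma_i,0]$. Hence $m\asymp\sigma_i/\rho\le C$ in (5). By (4), $e_i^\pm(t)\asymp\rho m^2\asymp\sigma_i^2/\rho$. ∎

We can now state the main result. Its error term is small relative to $\mathcal E_r$ whenever $\mathcal E_r$ is large relative to the fluctuation of a single coordinate.

**Theorem 3.3 (Displacement Trade-off).** *Let $X$ be Dirichlet with all parameters at least one, and let $1\le r<\infty$, $\mathbf t\ge0$, and $0<\eta<\delta$. Put $\mathcal E=\mathcal E_r(\mathbf t)$ and $\tau=\|z\|_{\rm sp}\max_i\sigma_i$. Then*
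$$V_{\delta-\eta}(z)-\mathcal E-C\sqrt{\tau\mathcal E/\eta}\ \le\ \bar G_r(\mathbf t)\ \le\ V_{\delta+\eta}(z)-\mathcal E+C\sqrt{\tau\mathcal E/\eta}.$$

*Proof.* Call a sum $W=\sum_kb_kW_k$ *regular* if it has at most two terms per coordinate, $0\le b_k\le\|z\|_{\rm sp}$, and each $W_k$ is one of the following:

- a coordinate $X_i$;
- a variable $Y$ from Lemma 3.2, multiplied by a factor in $[0,1]$ so that its mean is $e_i^\pm(t_i)$.

Recall that $\sigma_i\le\bar p_i$ and $e_i^\pm(t_i)\le C\sigma_i$. By Lemma 3.2, each $W_k$ splits into two monotone parts with variance at most $C\sigma_i\mathbb EW_k$. Apply (F3) separately to the sum of the nondecreasing parts and to the sum of the nonincreasing parts. This gives $\operatorname{Var}W\le C\tau\,\mathbb EW$. By Chebyshev's inequality, a regular sum with mean $\mathcal E$ satisfies
$$\mathbb P\big[|W-\mathcal E|>C\sqrt{\tau\mathcal E/\eta}\big]\le\eta.\tag{6}$$

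For the left inequality, take the minimizing $\lambda$ in $\mathcal E$, and set
$$c_i=\bar p_i+\chi_it_i,\qquad\rho_i=\|c_i-X_i\|_{(r)}.$$
Set $\theta_i=0$ if $z_i>\lambda$ and $\bar p_i<e_i^+(t_i)$, and $\theta_i=1$ otherwise. By (4), $J(X)$ is a regular sum with mean $\mathcal E$. Theorem 3.1, (6), and a union bound give the claim.

For the right inequality, take any center within the budget and any penalty $J$. Since $\chi_i(c_i-\bar p_i)\le t_i$, equation (4) and monotonicity give
$$\mathbb EH_{\rho_i}(\chi_i(c_i-X_i))\ge e_i^{\chi_i}(t_i).$$
Scale each of these variables down until equality holds. The resulting sum has mean at least $\mathcal E$. Scaling the whole sum down gives a regular $W\le J(X)$ with mean exactly $\mathcal E$.

Let $y=Q_\delta[X^\top z-J(X)]$. By (6), with probability at least $1-\delta-\eta$,
$$X^\top z\ge y+\mathcal E-C\sqrt{\tau\mathcal E/\eta}.$$
The right side is therefore at most $V_{\delta+\eta}(z)$. Theorem 3.1 completes the proof. ∎

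For large samples, the effects of the norm and of the value function separate. Define
$$\nu_1=\min_\lambda\sum_i|z_i-\lambda|\sqrt{\bar p_i(1-\bar p_i)},\qquad\nu_2=\Big(\sum_i\bar p_i(z_i-\bar p^\top z)^2\Big)^{1/2},$$
and recall $f_r$ and $\zeta_\delta$ from Table 1.

**Corollary 3.4 (Large Samples).** *Fix $1\le r<\infty$, $t\ge0$, and $\bar p>0$. Suppose that $\epsilon=\|z\|_{\rm sp}\max_i\sqrt{\bar p_i}/\nu_2$ is at most $(\delta/2)^3$. Let $\alpha=n\bar p$ and $t_i=t\sigma_i$. As $n\to\infty$, every limit point of $\sqrt n\,(\bar p^\top z-\bar G_r(\mathbf t))$ equals*
$$\big(1+O(\epsilon^{1/3})\big)\big(\zeta_\delta\,\nu_2+f_r(t)\,\nu_1\big).$$
*The implicit constant depends only on $r$ and $\delta$. The ideal loss, multiplied by $\sqrt n$, tends to $\zeta_\delta\nu_2$.*

*Proof.* The Dirichlet central limit theorem gives $\sqrt n(\bar p^\top z-V_{\delta'}(z))\to\zeta_{\delta'}\nu_2$ for each $\delta'\in(0,1)$. By (F1), the moments of the standardized coordinates also converge. Hence $e_i^\pm(t\sigma_i)/\sigma_i\to f_r(t)$ and $\sqrt n\,\mathcal E\to f_r(t)\nu_1$. Moreover, $\sqrt n\,\tau\le\epsilon\nu_2$.

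Apply Theorem 3.3 with $\eta=\epsilon^{1/3}$. Then $|\zeta_{\delta\pm\eta}-\zeta_\delta|=O(\epsilon^{1/3})$. In the limit, the scaled square-root term is at most $C\epsilon^{1/3}(\nu_2+f_r(t)\nu_1)$. ∎

**Frequentist Sets.** The right inequality in Theorem 3.3 also limits frequentist methods. Suppose that a method covers every true $p$ with probability $1-\delta/2$, and draw $p$ from the uniform prior. By Markov's inequality, with probability at least $1/2$ over the data, its set is $\delta$-credible for the Dirichlet posterior. The bound then applies regardless of how the weights and center depend on the data.

## 4 Position of Ambiguity Sets

In this section, we construct an off-center $L_1$ set for an arbitrary posterior. A weighted $L_1$ distance is linear on each orthant around the center. If nearly all of the posterior lies in one orthant, then one facet of the ball can play the role of the half-space of [6], while the other facets keep the set small.

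**Theorem 4.1.** *Let $0\le\eta<\delta/2$, and let $c\ge0$ satisfy $\mathbb P[X\ge c]\ge1-\eta$. Put $\beta=1-\mathbf 1^\top c$. For $\lambda\ge\max z$, let $\mathcal P$ be the weighted $L_1$ set with center $c$, weights $w=\lambda\mathbf 1-z$, and the smallest $\delta$-credible radius. Then*
$$q(\mathcal P,z)\ge V_{\delta-\eta}(z).$$
*If $\lambda=\max z+\|z\|_{\rm sp}$, then also $\|p-c\|_1\le2\beta$ for all $p\in\mathcal P$, and for every $v\in\mathbb R^S$,*
$$q(\mathcal P,v)\ge V_{\delta-2\eta}(v)-\tfrac32\beta\,\|v-z\|_{\rm sp}.\tag{7}$$

*Proof.* For $p\in\Delta^S$,
$$\|p-c\|_{1,w}\ge w^\top(p-c)=\lambda-w^\top c-p^\top z,$$
with equality when $p\ge c$. A union bound gives $\psi\le\lambda-w^\top c-V_{\delta-\eta}(z)$, which proves the first claim.

For the second choice of $\lambda$, all weights lie in $[\|z\|_{\rm sp},2\|z\|_{\rm sp}]$. On the event $X\ge c$ we have $\|X-c\|_1=\beta$. Hence $\psi\le2\beta\|z\|_{\rm sp}$, and $\|p-c\|_1\le2\beta$ on $\mathcal P$.

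Fix $p\in\mathcal P$. On the same event, $\|X-p\|_1\le3\beta$, so $(X-p)^\top(v-z)\le\frac32\beta\|v-z\|_{\rm sp}$. With probability at least $1-(\delta-\eta)$, we therefore have
$$X^\top z\ge V_{\delta-2\eta}(v)-p^\top(v-z)-\tfrac32\beta\|v-z\|_{\rm sp}.$$
The right side is thus at most $V_{\delta-\eta}(z)\le p^\top z$. Rearranging gives (7). ∎

If a center inside $\Delta^S$ is required, take $\lambda=\max z$. A state of maximal value then has weight zero. Adding $\beta$ to that coordinate of $c$ leaves the set, and hence the first claim, unchanged.

For a Dirichlet posterior, we can use the beta tail bound $\mathbb P[X_i\le x]\le e^{-n\,\mathrm{kl}(\bar p_i,x)}$ for $x<\bar p_i$ [16]. Here $\mathrm{kl}(\bar p_i,x)\ge(\bar p_i-x)^2/(2\bar p_i)$ is the binary relative entropy. For $\eta>0$, this permits
$$c_i=\Big(\bar p_i-\sqrt{2\bar p_i\log(S/\eta)/n}\Big)_+,\qquad\beta\le\sqrt{2S\log(S/\eta)/n}.$$
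By (7), the effect of an inaccurate $z$ vanishes as $n$ grows.

Algorithm 1 is the case $\eta=0$ for the uniform distribution on $m$ posterior samples. As in [1], coverage then refers to the sampled posterior.

> **Algorithm 1: Off-Center Weighted Credible Set**
>
> **Input:** samples $X^1,\dots,X^m$, value estimate $z$, level $\delta$.
> 1. Set $c_i\gets\min_jX_i^j$ for each $i$.
> 2. Set $w\gets(\max z+\|z\|_{\rm sp})\mathbf 1-z$.
> 3. Let $\psi$ be the $\lceil(1-\delta)m\rceil$-th smallest of the values $\|X^j-c\|_{1,w}$.
>
> **Output:** $c$, $w$, $\psi$.

The construction extends to the whole MDP. Let $u_\delta$ be the fixed point of the VaR Bellman operator of [4],
$$v\mapsto\Big(\max_a\{R_{s,a}+\gamma Q_\delta[X_{s,a}^\top v]\}\Big)_s .$$

**Corollary 4.2 (Robust Value Function).** *Any $\delta$-credible sets $\mathcal P_{s,a}$ give $\hat v\le u_\delta$. The sets of Theorem 4.1 with $\lambda=\max z+\|z\|_{\rm sp}$ give*
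$$\hat v\ge u_{\delta-2\eta}-\frac{3\gamma\max_{s,a}\beta_{s,a}}{2(1-\gamma)}\,\|z-u_{\delta-2\eta}\|_{\rm sp}\,\mathbf 1 .$$
*In particular, $\eta=0$ and $z=u_\delta$ (if nonconstant) give $\hat v=u_\delta$.*

*Proof.* Both Bellman operators are monotone $\gamma$-contractions. The robust operator is at most the VaR operator, which gives the first claim. By (7), applying the robust operator to $u_{\delta-2\eta}$ decreases each coordinate by at most $\frac32\gamma\max\beta_{s,a}\|z-u_{\delta-2\eta}\|_{\rm sp}$. Iterate and sum the geometric series. ∎

## 5 Complexity of Optimizing Norm Weights

In this section, we return to the mean-centered sets of [1]. The posterior is uniform on rational samples $X^1,\dots,X^m$ with mean $\bar p$. We call the samples *$\kappa$-bounded* if $X_i^j\le\kappa\bar p_i$ for all $i$ and $j$.

Our reduction uses a theorem of Feldman et al. [17, Theorem 1.1], in the gap form established by their proof. For every constant $\epsilon'>0$, given a list of labeled examples in $\{0,1\}^k\times\{\pm1\}$, it is NP-hard to distinguish the following cases:

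- Some conjunction of literals agrees with at least a $1-\epsilon'$ fraction of the examples.
- No half-space agrees with more than a $\frac12+\epsilon'$ fraction.

**Theorem 5.1 (Threshold at Two).** *(a) For $2$-bounded samples, $G_1(\bar p)$ is attained by the weights $w_i=|z_i-\lambda|$, for a $\lambda$ computable in polynomial time.*

*(b) Fix $\kappa>2$ and a rational $0<\epsilon<1/4$. Consider MDPs with one action, returns in $[0,1]$, and one uncertain transition vector, given by $\kappa$-bounded samples. It is NP-hard to distinguish the following cases:*

- **Yes:** *Some mean-centered weighted $L_1$ set contains at least a $1-\epsilon$ fraction of the samples and has robust return at least $1-\epsilon$.*
- **No:** *Every closed convex set that is sign-symmetric about the mean and contains at least a $\frac12+\epsilon$ fraction of the samples gives robust return $0$.*

*On the hard instances, an off-center weighted $L_1$ set contains all the samples and has robust return at least $1-\epsilon$ in both cases.*

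*Proof of (a).* If $X_i\le2\bar p_i$, then $X_i\ge2(X_i-\bar p_i)_+$. Thus $\theta=\mathbf 1$ minimizes (1) on every sample, and Theorem 3.1 becomes
$$G_1(\bar p)=\max_{\lambda\in[\min z,\max z]}Q_\delta\Big[\bar p^\top z-\sum_i|z_i-\lambda|\,|X_i-\bar p_i|\Big].$$
The objective is an order statistic of $m$ piecewise-linear functions of $\lambda$. Its maximum is attained at some $z_i$ or at a crossing of two linear pieces. There are $O(Sm^2)$ such candidates. ∎

*Proof of (b).* Fix a rational $0<\epsilon'\le\min\{\kappa-2,\epsilon/10\}$, and take $M$ examples $(x^j,y_j)$. By repeating them, we may assume that $M/2$ and $\epsilon'M$ are integers. Put $N=2k+2$ and
$$g^j=y_j\,(x^j,1,-x^j,-1)\in\{-1,0,1\}^N.$$

A conjunction is the sign of an affine function with coefficients in $\{-1,0,1\}$ and a half-integer constant of magnitude at most $k+1$. Split these coefficients into positive and negative parts and divide by $k+1$. In the first case, this gives $\theta\in[0,1]^N$ with $\theta^\top g^j\ge1/N$ for at least $(1-\epsilon')M$ indices.

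In the second case, every $\theta\in\mathbb R^N$ has $\theta^\top g^j>0$ for at most $h=(\frac12+\epsilon')M$ indices. In particular, each column of the matrix with rows $g^j$ has at most $h$ entries equal to $-1$. We may assume this property, since its failure decides the instance.

*Samples.* In each column, mark exactly $h$ entries, including all those equal to $-1$. Put $Y_i^j=2-\epsilon'g_i^j$ at marked entries and $Y_i^j=\epsilon'g_i^j$ elsewhere. Then
$$0\le Y_i^j\le2+\epsilon',\qquad1-|Y_i^j-1|=\epsilon'g_i^j.$$
Each column sum lies in $[(1+\epsilon')M,(1+3\epsilon')M]$. Append $4\epsilon'M$ identical padding rows, with entries in $[\frac14,\frac34]$, so that every column has mean one.

Each row $Y$ produces two samples on $N+3$ states:
$$\Big(\frac Y{6N},\ \frac12,\ 0,\ \frac12-\frac{\mathbf 1^\top Y}{6N}\Big)\quad\text{and}\quad\Big(\frac Y{6N},\ 0,\ \frac12,\ \frac12-\frac{\mathbf 1^\top Y}{6N}\Big).$$
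The mean is $\bar p=(\frac1{6N}\mathbf 1,\frac14,\frac14,\frac13)$, so the samples are $\kappa$-bounded. Let $z$ equal one on the first $N$ states and zero on the other three. Every sample has $X^\top z\le\frac12$.

*Guarantees.* Consider a penalty with $r=1$ and $c=\bar p$. In every sample, one of the states $N+1$ and $N+2$ contributes $\lambda/2$ to $J$. Also $X_i-2(X_i-\bar p_i)_+=\bar p_i-|X_i-\bar p_i|$. Hence a sample from a non-padding row $j$ satisfies
$$X^\top z-J(X)\le\lambda\Big(X^\top z-\frac12\Big)+(1-\lambda)\frac{\epsilon'}{6N}\sum_{i\le N}\theta_ig_i^j,$$
with equality when $\lambda=0$.

In the first case, take $\lambda=0$ and the vector $\theta$ found above. The expression is at least $g_0=\epsilon'/(6N^2)$ on at least a $1-5\epsilon'$ fraction of the samples. In the second case, for every penalty, $X^\top z-J(X)$ is positive on at most a $\frac12+5\epsilon'$ fraction, counting the padding. By Theorem 3.1, some set as in Yes has guarantee at least $g_0$ in the first case, and every set as in No has guarantee zero in the second.

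*The MDP.* Add a start state with zero reward and transition vector $X$. The first $N$ successors are absorbing, with reward $1-\gamma$. The other three have zero reward and lead back to the start. A set with guarantee $g$ for $z$ then has robust return
$$\frac{\gamma g}{1-\gamma^2(1-g)}.$$
This is zero when $g=0$. With $1-\gamma=\epsilon g_0/3$, it is at least $(1-\epsilon/3)/(1+2\epsilon/3)\ge1-\epsilon$ when $g\ge g_0$.

Finally, every $g^j$ has an entry equal to $-1$, and padding entries are at least $\frac14$. So every sample has $X^\top z\ge1/(6N)\ge g_0$. Algorithm 1, with $\psi$ taken as the largest distance, therefore covers all samples and guarantees at least $g_0$. ∎

For fixed $\kappa>2$ and $\delta$, taking $\epsilon$ small shows that it is NP-hard even to decide whether $G_1(\bar p)>0$. This rules out every multiplicative approximation unless P = NP.

## 6 Analytical Evaluation

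In this section, we compare the norms on a single Bellman update and derive Table 1. Let $S$ be even and $n\ge S$. The posterior is $\mathrm{Dirichlet}(n/S,\dots,n/S)$. Half of the states have value one and the others have value zero.

Here $\nu_2=\frac12$ and $\nu_1=\frac12\sqrt{S-1}$. The Cauchy–Schwarz inequality gives $\nu_1\le\sqrt S\,\nu_2$ on every instance, so this one is essentially the worst case in Corollary 3.4.

**Weighted $L_1$ Sets.** Corollary 3.4 applies for large $S$, with $\epsilon=2/\sqrt S$. For each finite $r$, and uniformly in $t$, the limiting ratio of the best loss to the ideal loss is
$$\big(1+O(S^{-1/6})\big)\big(1+\sqrt S\,f_r(t)/\zeta_\delta\big).\tag{8}$$
For $r=1$ and $t=0$, this is asymptotic to $\sqrt{2S/\pi}/\zeta_\delta$. By Theorem 3.1, no other mean-centered weighted norm does better.

As $t\to\infty$,
$$f_1(t)=2\,\mathbb E(\xi-t)_+\sim\sqrt{2/\pi}\;t^{-2}e^{-t^2/2}.$$
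The ratio therefore tends to one at $t=\sqrt{\log S}$. It grows polynomially in $S$ at $t=a\sqrt{\log S}$ for every fixed $0\le a<1$.

**Weighted $L_r$ Sets.** For $1<r<\infty$, a Taylor expansion gives $f_r(t)\sim(r-1)/(2t)$. So (8) is bounded exactly when $t=\Omega(\sqrt S)$. The obstruction persists for finite samples, and when the displacement is spread unevenly over the coordinates.

**Corollary 6.1.** *Let $1<r<\infty$ and $\delta\le\frac14$, and let $S$ be sufficiently large in terms of $r$. On this instance, for every $n\ge S$, every $\delta$-credible weighted $L_r$ set with center $c$ has loss at least*
$$\frac1C\cdot\frac{S/n}{\|c-\bar p\|_1+\sqrt{S/n}}.$$
*In particular, with a center in $\Delta^S$, a loss of $O(1/\sqrt n)$ requires $n=\Omega(S^2)$.*

*Proof.* Put $t_i=|c_i-\bar p_i|$. The common standard deviation is $\sigma\asymp(nS)^{-1/2}$. Applying Lemma 3.2(b) and Cauchy–Schwarz to each half of the states gives
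$$\mathcal E\ge\frac1C\cdot\frac{S^2\sigma^2}{S\sigma+\|\mathbf t\|_1}.$$
Apply Theorem 3.3 at level $\frac14$ with $\eta=\frac18$. The guarantee is at most $V_{3/8}(z)-\mathcal E/2+C\sigma$.

The variable $X^\top z\sim\mathrm{Beta}(n/2,n/2)$ has median $\frac12$, and by (F2) its density is at most $2\sqrt{n+1}$. Thus $V_{3/8}(z)\le\frac12-1/(16\sqrt{n+1})$. For large $S$ this gap exceeds $C\sigma$, so the loss is at least $\mathcal E/2$. ∎

In contrast, for fixed $\delta$, Theorem 4.1 gives an $L_1$ set with a center in $\Delta^S$ and loss $O(1/\sqrt n)$ for every $n\ge S$.

**Weighted $L_\infty$ Sets.** On this instance, neither weights nor displacement improve the leading term for boxes.

**Theorem 6.2.** *Let $S\ge6$. On this instance, let $\ell_n$ be the infimum of the losses of $\delta$-credible weighted $L_\infty$ sets with arbitrary centers. Then*
$$\tfrac12\sqrt{S-1}\;\zeta_{2/S}\le\liminf_{n\to\infty}\sqrt n\,\ell_n\le\limsup_{n\to\infty}\sqrt n\,\ell_n\le\tfrac12\sqrt{S-1}\;\zeta_{\delta/(2S)}.$$
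*The unweighted mean-centered set satisfies the upper bound. For fixed $\delta$, both bounds are asymptotic to $\frac12\sqrt{2S\log S}$ as $S\to\infty$.*

*Proof.* Write the set as $\Delta^S\cap\prod_i[l_i,u_i]$ with $0\le l_i\le u_i\le1$. Let $\bar l$ be the average of $l_i$ over the value-one states, and $\bar u$ the average of $u_i$ over the value-zero states.

From any point of the set, move mass from the first group to the second until one group is entirely at its bounds. This shows that the guarantee is at most $\max\{S\bar l/2,\ 1-S\bar u/2\}$.

Let $F$ be the distribution function of $X_1$. By (F3) and (F2),
$$\tfrac12\le\prod_{i:\,z_i=1}(1-F(l_i))\le(1-F(\bar l))^{S/2}.$$
Hence $F(\bar l)\le2/S$, and likewise $1-F(\bar u)\le2/S$. The loss is therefore at least
$$\frac S2\min\Big\{\frac1S-F^{-1}\Big(\frac2S\Big),\ F^{-1}\Big(1-\frac2S\Big)-\frac1S\Big\}.$$
The central limit theorem gives the lower bound.

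For the upper bound, a union bound shows that a common half-width of $(\zeta_{\delta/(2S)}+o(1))\sigma$ around the mean is $\delta$-credible. The loss is at most $S/2$ times this half-width. ∎

## 7 Conclusion

We determined, up to an explicit error, the best one-step guarantee of weighted $L_r$ ambiguity sets for finite $r$ and Dirichlet posteriors with parameters at least one. With the center at the mean, even optimal weights can lose a factor of order $\sqrt S$. For general sampled posteriors, finding them is NP-hard. Moving the center removes both obstacles for the $L_1$ norm. On our example, other finite norms need a much larger displacement, and $L_\infty$ gains nothing to leading order. Our benchmark is the best guarantee from sets that are credible separately for each state and action. We do not address the further loss caused by rectangularity and the union bound.
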